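# On the Limits of Convex Joint Training in Covariate Shift Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint training adds a squared penalty on the unlabeled predictions to a supervised objective, which amounts to imputing zero for each missing response. This paper determines how much can be gained by changing the objective and by refitting to imputed responses. The setting is a fixed-design Gaussian linear model with coefficients in the unit ball and squared error on $m$ unlabeled cases. A $k$-round rule may choose an arbitrary convex objective in each round from the labeled data and the results of earlier rounds, but has no other access to the unlabeled features. If $m^{1/(2k)}$ exceeds an absolute constant, every such rule misses the linear minimax risk on some design by a factor of at least order $m^{1/(2k)}$. This holds even when the best linear combination of its fits is chosen with the true coefficients in hand. Suitably tuned ridge refits show that the exponent is sharp for each fixed $k$. For the iterated joint trained elastic net with optimal tuning, the worst-case factor has exact order $1+k(m^{1/(2k)}-1)$, uniformly in $k$. The main tool is a volume inequality that limits what adaptively chosen convex programs reveal about their common quadratic term.

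**Keywords:** joint optimization, semi-supervised regression, pseudo-labels, lower bounds

## 1. Introduction

Unlabeled data tell a regression method where its predictions will be needed. Under covariate shift those locations can be far from the labeled data, and the best compromise between bias and variance depends on them. Joint training is a convenient way to use this information. One assigns responses to the unlabeled cases and passes the enlarged data set to a supervised solver.

Culp (2013) introduced a joint trained elastic net, and Ryan and Culp (2015) developed it for covariate shift. Their estimator pulls the unlabeled predictions toward zero. They gave conditions under which a small pull improves on the supervised fit. They called a coefficient vector unlucky when it points along a direction of extrapolation, and noted that supervised shrinkage also struggles there. Their analysis does not say how far the method is from the best use of the unlabeled data, or whether another objective or better imputations would close the distance.

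A benchmark is now available. Lei et al. (2021) computed the minimax linear estimator over a ball by a matrix optimization. They also gave an example in dimension $p$ where it beats every ridge estimator by a factor of order $p^{1/4}$. Pathak et al. (2024) and Liu et al. (2025) showed that linear estimators are within a constant of minimax under ellipsoidal constraints. Results on simpler procedures concern particular objectives. Alquier and Hebiri (2012) refit the lasso to imputed responses, and Wang (2023) used imputed responses to select a ridge penalty. Ma et al. (2023) showed that norm-constrained least squares can be suboptimal under covariate shift. Yamamoto and Wainwright (2026) did so for a student fitted directly to a biased teacher. Pareek et al. (2024) showed that repeated refitting on the labeled design can give large gains.

This paper proves a lower bound for all convex objectives at once. For large $m$, a rule that uses $m$ unlabeled cases only through $k$ joint training rounds loses a factor of order $m^{1/(2k)}$ against the linear benchmark on some design. The exponent is sharp. In particular:

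- Imputing zero loses order $\sqrt m$, whatever the convex objective. Suitably tuned ridge regression never loses more, so the first round buys nothing in this worst-case sense.
- Any supervised coefficient estimator also loses order $\sqrt m$. The example has $p=m$, so the ridge separation of Lei et al. (2021) rises from $p^{1/4}$ to the optimal $p^{1/2}$.
- A convex refit to the predictions of any supervised coefficient estimator loses order $m^{1/4}$.
- Coming within a constant of the benchmark takes at least order $\log m$ rounds.

The closest argument is that of Simchowitz et al. (2018). They showed that adaptive matrix-vector products increase the correlation with a spike hidden in a Gaussian matrix at most geometrically. Their spiked model and round-by-round strategy are borrowed here. However, a convex program is not a product with a vector chosen in advance: its solution depends on the whole matrix. The new step is a volume inequality that handles this dependence. It combines a rank-one determinant bound, an idea used for objective perturbation by Chaudhuri et al. (2011), with a Schur complement reduction like that of Braverman et al. (2020).

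Section 2 explains the exponent through an example. Section 3 defines the rules, Section 4 develops their geometry, and Section 5 states the performance bounds. Section 6 discusses their scope. All proofs are in Appendix A.

## 2. The Cost of Imputing Zero

This section is motivation only.

**Spike Example:** Let $p=m$, let the labeled design be orthonormal, and let the noise variance be $1/g$ with $g\ge1$. Suppose the unlabeled Gram matrix is $Q=I+(g-1)ww^T$ for a unit vector $w$. Using least squares along $w$ and zero elsewhere gives unlabeled risk at most 2 over the unit ball.

Joint trained ridge regression multiplies least squares by a factor $f(q)$ on the eigenspace of $Q$ with eigenvalue $q$. At the unlucky coefficient vector $w$, its risk is at least
$$g\{1-f(g)\}^2+(m-1)f(1)^2/g .$$
Small risk needs $f(g)$ near one and $f(1)$ near zero, but imputing zero gives $f(g)\le f(1)$. Refitting to the current predictions updates the factor to
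$$\frac{1+\gamma_1qf(q)}{1+\lambda_2+\gamma_1q},$$
so $f(g)/f(1)\le g^{k-1}$ after $k$ rounds. The risk is then at least of order $\min\{g,\,m/g^{2k-1}\}$, which is largest at $g=m^{1/(2k)}$.

This example does not constrain general objectives. A rule that learns one product $Qb$ with $w^Tb\ne0$ recovers the direction $w$ from $Qb-b$. The proof therefore adds a random symmetric matrix to $Q$ and shows that no convex objective can remove it quickly.

## 3. A Convex Joint Training Framework

Let $X_L$ and $X_U$ be fixed labeled and unlabeled model matrices with $p$ columns. Let $m$ be the number of rows of $X_U$, and put $Q=X_U^TX_U$. The model and loss are
$$Y_L\sim N(X_L\beta,\sigma^2I),\qquad \|\beta\|\le1,\qquad \mathcal L(b)=\|X_U(b-\beta)\|^2 .$$
Unmarked norms are Euclidean or operator norms. The smallest worst-case risk of a linear predictor $BY_L$ is
$$R_{\rm LIN}=\min_B\ \|X_U-BX_L\|^2+\sigma^2\|B\|_F^2. \tag{1}$$
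Call $(X_L,X_U,\sigma)$ *normalized* if $R_{\rm LIN}\le1$. Rescaling $X_U$ multiplies the loss and $R_{\rm LIN}$ by the same number, so risk on normalized problems measures the factor lost against Benchmark (1).

**Definition 1** *A $k$-round convex rule computes, for $j=1,\dots,k$,*
$$\widehat\beta_j=\arg\min_b\ F_j(b)+\|X_U(b-\tilde\beta_j)\|^2. \tag{2}$$
*Here $F_j:\mathbb R^p\to(-\infty,\infty]$ is proper, closed and convex, and $\tilde\beta_j$ lies in the span of the earlier fits, so $\tilde\beta_1=0$. Both may depend on $X_L$, $Y_L$, $\sigma$ and the history $(\widehat\beta_i,Q\widehat\beta_i)_{i<j}$ in any way that makes the fits Borel functions of $(Y_L,Q)$.*

The minimizer exists and is unique when $Q\succ0$. A weight on the unlabeled term is absorbed into $F_j$. Taking $F_j$ to be zero at one point and infinite elsewhere lets a round return any vector computable from the labeled data and the history. Thus every supervised estimator, convex or not, is a one-round rule.

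The *iterated joint trained elastic net* starts at $\widehat\beta_0=0$ and sets $\widehat\beta_j=c_jb$, where $b$ minimizes
$$\|Y_L-X_Lb\|^2+\gamma_{1j}(b-\widehat\beta_{j-1})^TQ^{(\gamma_{2j})}(b-\widehat\beta_{j-1})+\lambda_{1j}\|b\|_1+\lambda_{2j}\|b\|^2. \tag{3}$$
Here $Q^{(\gamma)}=\gamma Q(Q+\gamma I)^{-1}$ and $Q^{(\infty)}=Q$. The parameters satisfy $\gamma_{1j},\lambda_{1j},\lambda_{2j}\in[0,\infty)$, $\gamma_{2j}\in(0,\infty]$ and $c_j>0$. One round is the estimator of Ryan and Culp (2015), with $c_1$ allowing for its rescaling. When every $\gamma_{2j}=\infty$, the setting of their risk theory, Problem (3) defines a $k$-round convex rule up to the scaling of its fits.

**Remark 2** *A finite $\gamma_2$ can be combined with any convex objective at the cost of one extra round in total. Indeed,*
$$z^TQ^{(\gamma_2)}z=\min_u\ \|X_Uu\|^2+\gamma_2\|z-u\|^2 .$$
*Put $z=b-\tilde\beta$ and minimize over $b$ first. This leaves a problem of Form (2) in $u$, whose solution determines $b$. A last round returns the final $b$.*

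## 4. Geometry of Repeated Joint Training

Fix a rule and the labeled data, and let $Q$ vary over positive definite matrices. The history determines $Q\tilde\beta_j$, so the imputed responses can be absorbed into $F_j$ as a linear term. After rescaling $F_j$, the fits are
$$b_j(Q)=\arg\min_b\ F_j(b)+\tfrac12b^TQb. \tag{4}$$
Let $\mathcal V_j(Q)$ be the span of the first $j$ fits, with $\mathcal V_0=\{0\}$. Write $P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$, and put $\Pi_j(Q)=I-P_{\mathcal V_j(Q)}$.

**Proposition 3** *If $Q'\succ0$ and $Q'b=Qb$ for all $b\in\mathcal V_j(Q)$, then $Q$ and $Q'$ produce the same history through round $j$.*

Now fix a spike $v\in\mathbb R^p$. Define its unexplored part, and the matrix with that part removed, by
$$x_j(Q)=\Pi_j(Q)v,\qquad \Gamma_j(Q)=Q-x_j(Q)x_j(Q)^T .$$
If $\Gamma_j(Q)\succ0$, Proposition 3 says that $j$ rounds cannot distinguish it from $Q$. The map $\Gamma_j$ is nonlinear and may be discontinuous. The next result shows that it still cannot concentrate much volume, whatever the objectives. Integrals are with respect to Lebesgue measure on symmetric matrices.

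**Proposition 4** *For every Borel $f\ge0$ that vanishes outside the positive definite cone,*
$$\int_{Q\succ0}f(\Gamma_j(Q))\,dQ\ \le\ \int_{D\succ0}f(D)\left\{1+x_j(D)^TD^{-1}x_j(D)\right\}^jdD .$$

The exponent is the number of rounds and does not involve the dimension. The last ingredient is that a penalty does not attract a fit toward the direction it penalizes.

**Proposition 5** *Let $j<k$. If $D=\Gamma_j(Q)\succeq I/2$ and $\rho=\|P_{\mathcal V_{j+1}(D)}v\|\le1/2$, then $\|P_{\mathcal V_{j+1}(Q)}v\|\le3\rho$.*

## 5. Performance Bounds

The main result applies to a whole collection of rules, such as a tuning grid. It therefore covers cross-validation and every other way of selecting from that grid, including selection that uses $\beta$.

**Theorem 6** *Put $h=m^{1/(2k)}$ and $g=h/3072$, and assume $g\ge16$. Let $p=m$, $X_L^TX_L=I$ and $\sigma^2=1/g$. Take any collection of at most $e^h$ $k$-round convex rules. Then there are an invertible $X_U$ with $R_{\rm LIN}\le1$ and a vector $\beta$ with $\|\beta\|\le1$ such that, with probability at least $0.99$, every rule in the collection satisfies*
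$$\min_{b\in\operatorname{span}(\widehat\beta_1,\dots,\widehat\beta_k)}\mathcal L(b)\ \ge\ \frac g{1600}.$$

Quadratic objectives suffice to show that the exponent cannot be raised.

**Proposition 7** *Put $h=\max\{2,m^{1/(2k)}\}$. In Problem (3), take $c_j=1$, $\lambda_{1j}=0$, $\gamma_{2j}=\infty$ and*
$$\lambda_{2j}=\sigma^2h^{2j-1},\qquad \gamma_{11}=0,\qquad \gamma_{1j}=\tfrac12\sigma^2h^{2j-2}\quad(j\ge2).$$
*Then $\sup_{\|\beta\|\le1}\mathbb E\,\mathcal L(\widehat\beta_k)\le5kh$ on every normalized problem.*

The loss and the estimator depend on $X_U$ only through $Q$, so $m$ may be replaced here by the rank of $X_U$. The tuning uses $\sigma$, the radius of the ball and, through the normalization, a bound on $R_{\rm LIN}$. Theorem 6 and Proposition 7 together give the following.

**Corollary 8** *Fix $k$ and let $m\to\infty$. The smallest worst-case risk of a $k$-round convex rule, over normalized problems with $m$ unlabeled cases and $\|\beta\|\le1$, has exact order $m^{1/(2k)}$.*

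For the elastic net itself, an explicit design also settles the dependence on $k$. It covers finite $\gamma_2$ and tuning over a continuum. Define
$$\psi_k(m)=1+k\left(m^{1/(2k)}-1\right).$$

**Theorem 9** *There is an absolute constant $c>0$ such that the following hold for all $m\ge3$ and $k\ge1$.*

*(a) On every normalized problem, some tuning of Problem (3) has worst-case risk at most $15\psi_k(m)$.*

*(b) There are a normalized problem, in which $X_L^TX_L$ is a correlation matrix and $p\le37m^2$, and a vector $\beta$ with $\|\beta\|\le1$ for which $\mathbb E\,\mathcal L(\widehat\beta_k)\ge c\,\psi_k(m)$. This holds even if all $5k$ parameters are chosen as functions of $Y_L$, $X_U$ and $\beta$.*

The worst-case factor for the published estimator therefore has order $\psi_1(m)=\sqrt m$. Since $\psi_k(m)\ge1+\frac12\log m$, no number of iterations of Problem (3) makes it bounded.

## 6. Discussion

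The hard coefficient vectors in Theorem 6 are unlucky in the sense of Ryan and Culp (2015), and nothing here conflicts with their gains for lucky vectors. The theorem shows that the difficulty of unlucky cases can lie in the method. On the same designs, a linear predictor has risk at most one over the whole ball. Within convex joint training, the best worst-case exponent is set by the number of rounds and is already attained by ridge objectives.

The results have limits. The constants are far from optimized, so the lower bounds describe growth rates and say little at moderate $m$. Theorem 6 does not cover nonconvex objectives, or rules that inspect individual rows or eigenvectors of $X_U$. For general convex rules, a factor of order $k$ remains between the two bounds. For general objectives with finite $\gamma_2$, Remark 2 gives only the exponent $1/(2k+2)$.

## Appendix A. Proofs

Three standard results are used.

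1. For proper closed convex $F$, the map $\operatorname{prox}(t)=\arg\min_bF(b)+\frac12\|b-t\|^2$ is the 1-Lipschitz gradient of a convex function. Also, $b=\operatorname{prox}(t)$ if and only if $t-b\in\partial F(b)$ (Moreau, 1965).
2. A locally Lipschitz map $t$ from an open subset of $\mathbb R^N$ to $\mathbb R^p$, $N\ge p$, is differentiable almost everywhere. For Borel $\phi\ge0$ it satisfies the coarea formula $\int\phi\,\operatorname{Jac}(t)=\int_{\mathbb R^p}\int_{t^{-1}(z)}\phi\,d\mathcal H^{N-p}\,dz$, where $\operatorname{Jac}(t)=\det(dt\,dt^T)^{1/2}$ (Evans and Gariepy, 1992, Chapter 3).
3. Let an $m\times m$ symmetric matrix have independent centered Gaussian entries, with variance $1/m$ above the diagonal and $2/m$ on it. Its largest eigenvalue exceeds $2+t$ with probability at most $e^{-mt^2/4}$ (Davidson and Szarek, 2001, Theorem II.11).

### A.1 Geometry Results

**Proof of Proposition 3** A vector $b$ solves Problem (4) in round $i$ if and only if $-Qb\in\partial F_i(b)$. Suppose the histories agree before round $i\le j$. Then the objectives $F_i$ agree, and $Q'b_i(Q)=Qb_i(Q)$. Hence $b_i(Q)$ also solves the problem for $Q'$, and the histories agree through round $i$. ■

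**Proof of Proposition 4** Use induction on $j$, for all dimensions and rules at once. For $j=0$, the map is a translation and equality holds. Let $j\ge1$. If $0\in\partial F_1(0)$, the first fit is zero for every $Q$, and that round can be deleted. Otherwise $b=b_1(Q)$ is never zero. Then $x_j=0$ if $p=1$, so assume $p\ge2$.

*Step 1: Decompose Lebesgue measure by the first fit.* Put $t(Q)=b-Qb$, and let $\operatorname{prox}$ belong to $F_1$. Then $b=\operatorname{prox}(t(Q))$, and $t(Q)$ is the unique zero of
$$\Psi_Q(t)=t-\operatorname{prox}(t)+Q\operatorname{prox}(t).$$
The level sets of $t(\cdot)$ are therefore
$$\mathcal A_t=\{Q\succ0:Qb=z\},\qquad b=\operatorname{prox}(t),\quad z=b-t .$$

Let $b',t'$ correspond to $Q'$. Monotonicity of $\partial F_1$ gives $\langle Qb-Q'b',b-b'\rangle\le0$, so $\lambda_{\min}(Q')\|b-b'\|\le\|(Q'-Q)b\|$. Thus $t(\cdot)$ is locally Lipschitz. In the other direction,
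$$\|(Q'-Q)b\|=\|\Psi_{Q'}(t)-\Psi_{Q'}(t')\|\le(2+\|Q'\|)\|t-t'\| .$$
Wherever $dt$ exists, its kernel thus lies in $\{\dot Q:\dot Qb=0\}$, which has codimension $p$. So $\operatorname{Jac}(t)>0$ almost everywhere, and the coarea formula shows that preimages of null sets are null.

It follows that, for almost every $Q$, $\operatorname{prox}$ has a symmetric derivative $J=J(t)$ at $t=t(Q)$, with $0\preceq J\preceq I$. Differentiating $\Psi_Q(t(Q))=0$ gives
$$(I-J+QJ)\,dt[\dot Q]=-\dot Qb .$$
Hence $\operatorname{Jac}(t)=\kappa(t)/\theta_t(Q)$, where $\kappa(t)>0$ is the Jacobian of the linear map $\dot Q\mapsto\dot Qb$ and
$$\theta_t(Q)=\det(I-J+QJ)=\det(I-J+J^{1/2}QJ^{1/2})>0 .$$
For Borel $\phi\ge0$, the coarea formula now reads
$$\int_{Q\succ0}\phi(Q)\,dQ=\int\kappa(t)^{-1}\left(\int_{\mathcal A_t}\phi\,\theta_t\right)dt, \tag{5}$$
with the outer integral taken over nonempty level sets. The matrix determinant lemma gives, for $D\succ0$ and any vector $x$,
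$$\frac{\theta_t(D+xx^T)}{\theta_t(D)}=1+x^TJ^{1/2}(I-J+J^{1/2}DJ^{1/2})^{-1}J^{1/2}x\le1+x^TD^{-1}x. \tag{6}$$
The inequality follows from $C(I-J+C^TC)^{-1}C^T\preceq I$ with $C=D^{1/2}J^{1/2}$.

*Step 2: Reduce the dimension on a level set.* Fix a nonempty $\mathcal A_t$, so that $b^Tz>0$. Its elements are exactly
$$Q=\frac{zz^T}{b^Tz}+S,$$
where $S$ is symmetric, $Sb=0$, and $S$ is positive definite on $b^\perp$. Surface measure on $\mathcal A_t$ is Lebesgue measure in $S$. The matrix $S$ is a Schur complement of $Q$, so $x^TQ^{-1}x=x^TS^{-1}x$ for $x\perp b$, with the inverse of $S$ taken on $b^\perp$.

For $i\ge2$, the vector $u_i=\Pi_1b_i$ minimizes $\widetilde F_i(u)+\frac12u^TSu$ over $u\perp b$, where
$$\widetilde F_i(u)=\min_{r\in\mathbb R}\left[F_i(u+rb)+\frac{\{z^T(u+rb)\}^2}{2b^Tz}\right].$$
The bracket is jointly closed and convex. It is strongly convex in $r$, and coercive in $r$ locally uniformly in $u$ because $F_i$ has an affine minorant. So $\widetilde F_i$ is proper, closed and convex, and the minimizing $r$ is unique. Given the earlier history, $(u_i,Su_i)$ therefore determines $(b_i,Qb_i)$. Rounds $2,\dots,j$ thus form a rule of Form (4) for $S$ on $b^\perp$. With spike $\Pi_1v$, its unexplored part after $j-1$ rounds is $x_j(Q)$.

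*Step 3: Apply the induction hypothesis.* Write $\omega(D)=1+x_j(D)^TD^{-1}x_j(D)$. If $Q\in\mathcal A_t$ and $D=\Gamma_j(Q)\succ0$, Proposition 3 gives $D\in\mathcal A_t$ and $x_j(D)=x_j(Q)$. Inequality (6) then gives $\theta_t(Q)\le\omega(D)\theta_t(D)$. Applying the induction hypothesis to the reduced rule,
$$\int_{\mathcal A_t}(f\circ\Gamma_j)\,\theta_t\le\int_{\mathcal A_t}(f\omega\theta_t)\circ\Gamma_j\le\int_{\mathcal A_t}f\omega^j\theta_t .$$
Integrate over $t$ using Equation (5). ■

**Proof of Proposition 5** By Proposition 3, $Q$ and $D$ share $\Pi=\Pi_j$ and the objective $F_{j+1}$. Put $x=\Pi v$, $b=b_{j+1}(Q)$ and $b'=b_{j+1}(D)$. Monotonicity of $\partial F_{j+1}$ and $Q=D+xx^T$ give
$$\tfrac12\|b-b'\|^2\le(b-b')^TD(b-b')\le(x^Tb)(x^Tb'-x^Tb).$$
Hence $|x^Tb|\le|x^Tb'|$ and $\|b-b'\|\le|x^Tb'|$. Since $\Pi b'\in\mathcal V_{j+1}(D)$,
$$|x^Tb'|=|v^T\Pi b'|\le\rho\|\Pi b'\| .$$
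So $\|\Pi b\|\ge\|\Pi b'\|/2$ and $|v^T\Pi b|\le2\rho\|\Pi b\|$. The space $\mathcal V_{j+1}(Q)$ is the orthogonal sum of $\mathcal V_j$ and the span of $\Pi b$. Therefore $\|P_{\mathcal V_{j+1}(Q)}v\|^2\le\rho^2+4\rho^2$. ■

### A.2 Performance Bounds

**Proof of Theorem 6**

*Step 1: A random problem.* Draw independently the noise, a vector $\beta\sim N(0,I/(2m))$, and a symmetric matrix $W$ with density $\varphi(W)\propto\exp(-64m\|W\|_F^2)$. Put
$$v=\sqrt g\,\beta,\qquad Q=I+W+vv^T,\qquad \mathcal G=\{\|W\|\le\tfrac14,\ \tfrac14\le\|\beta\|^2\le1\}.$$
The third standard result, applied to $\pm16W$, and the chi-squared Chernoff bounds give $\mathbb P(\mathcal G^c)\le4e^{-m/11}$.

On $\mathcal G$, set $X_U=Q^{1/2}/2$. In this proof $Q$ is thus $4X_U^TX_U$, and the factor is absorbed into the objectives. With $e=\beta/\|\beta\|$, the choice $B=X_Uee^TX_L^T$ in Benchmark (1) gives
$$R_{\rm LIN}\le\tfrac14\left\{\tfrac54+\left(\tfrac54+g\right)/g\right\}\le1 .$$

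Fix one rule. Define $a_j=\|P_{\mathcal V_j(Q)}\beta\|$ and $\tau_j=h^j/\sqrt{gm}$. Then $a_0=0$, $\tau_{j+1}=3072g\tau_j$ and $\tau_k=g^{-1/2}$. If $\mathcal G$ holds and $a_k>\tau_k$, then one of the events
$$\mathcal B_j=\mathcal G\cap\{a_j\le\tau_j,\ a_{j+1}>\tau_{j+1}\},\qquad 0\le j<k,$$
occurs.

*Step 2: Remove the unexplored spike.* Work on $\mathcal B_j$. Write $\beta=\beta_\parallel+\beta_\perp$ with $\beta_\parallel=P_{\mathcal V_j(Q)}\beta$. Then
$$D=\Gamma_j(Q)=I+W+\Delta,\qquad \Delta=g(\beta_\parallel\beta^T+\beta_\perp\beta_\parallel^T).$$
Since $\|\Delta\|\le2g\tau_j\le1/4$, we have $\|D-I\|\le1/2$. In particular, $\mathcal V_j(D)=\mathcal V_j(Q)$. Define
$$\mathcal K(D)=\mathcal V_{j+1}(D)+D\,\mathcal V_j(D),\qquad s=\|P_{\mathcal K(D)}\beta\| .$$
The space $\mathcal K(D)$ has dimension at most $2j+1$ and is a function of $D$ and $Y_L$ alone. If $s\le\tau_{j+1}/3$, Proposition 5 applies with $\rho\le\sqrt g\,s\le1/3$ and gives $a_{j+1}\le\tau_{j+1}$. So $s>\tau_{j+1}/3$ on $\mathcal B_j$.

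The vector $(D-I)\beta_\parallel$ lies in $\mathcal K(D)$ and has length at most $\tau_j/2$. The projections of $\beta$ and $\beta_\perp$ onto $\mathcal K(D)$ each have length at most $s$. Hence
$$\operatorname{tr}\{(D-I)\Delta\}=g\langle(D-I)\beta_\parallel,\ \beta+\beta_\perp\rangle\le g\tau_js ,$$
and $\|W\|_F^2\ge\|D-I\|_F^2-2g\tau_js$. Also $128g\tau_j=\tau_{j+1}/24<s/8$. On $\mathcal B_j$, therefore,
$$\varphi(W)\le\varphi(D-I)\,e^{ms^2/8}\le\varphi(D-I)\exp\left(\frac{ms^2}4-\frac{m\tau_{j+1}^2}{72}\right). \tag{7}$$

*Step 3: Integrate.* Condition on $(Y_L,\beta)$ with $\|\beta\|\le1$. The matrix $Q$ has density $\varphi(Q-I-vv^T)$. Apply Proposition 4 with $f(D)$ equal to the right side of Inequality (7) on $\{\|D-I\|\le1/2\}$ and zero elsewhere. On that set $x_j^TD^{-1}x_j\le2g$, so
$$\mathbb P(\mathcal B_j\mid Y_L,\beta)\le(1+2g)^je^{-m\tau_{j+1}^2/72}\int_{D\succ0}\varphi(D-I)\,e^{m\|P_{\mathcal K(D)}\beta\|^2/4}\,dD. \tag{8}$$
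This bound is trivial when $\|\beta\|>1$. On its right side $D$ is a variable of integration, so $\beta$ can be averaged with $D$ held fixed.

Given $Y_L$, the law of $\beta$ is $N(\bar\beta,I/(2m+g))$. Marginally, $\bar\beta$ is centered Gaussian with covariance $gI/\{2m(2m+g)\}$. Use
$$\|P_{\mathcal K}\beta\|^2\le2\|P_{\mathcal K}(\beta-\bar\beta)\|^2+2\|\bar\beta\|^2$$
and the chi-squared moment generating function, first given $Y_L$ and then over $Y_L$. Since $g\le m$, for each $D$,
$$\mathbb E\,e^{m\|P_{\mathcal K(D)}\beta\|^2/4}\le2^{(2j+1)/2}\left(1-\frac g{4m}\right)^{-m/2}\le2^{j+1}e^{g/4}.$$
Now $m\tau_{j+1}^2/72\ge42h^{2j+1}\ge42(j+1)h$, while $(1+2g)^j2^{j+1}e^{g/4}\le e^{(j+1)h}$. Inequality (8) gives $\mathbb P(\mathcal B_j)\le e^{-41(j+1)h}$, so $\sum_j\mathbb P(\mathcal B_j)\le e^{-2h}$.

Take a union bound over the rules. With probability at least $1-4e^{-m/11}-e^{-h}>0.99$, the event $\mathcal G$ holds and every rule has $a_k\le g^{-1/2}$. Some fixed pair $(W,\beta)\in\mathcal G$ therefore has this property with probability at least $0.99$ over the noise.

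*Step 4: Bound the loss.* Suppose $\mathcal G$ holds, $a_k\le g^{-1/2}$ and $b\in\mathcal V_k$. Then
$$4\mathcal L(b)\ge\tfrac34\|b-\beta\|^2+g(\|\beta\|^2-\beta^Tb)^2 .$$
If $\|b\|\le\sqrt g/8$, then $\beta^Tb\le1/8$ and the second term is at least $g/64$. Otherwise $\|b-\beta\|\ge\|b\|-a_k\ge\sqrt g/16$, because $g\ge16$. In both cases $4\mathcal L(b)\ge g/400$. ■

**Proof of Proposition 7** Divide $X_L$ and $Y_L$ by $\sigma$, and call the results $X$ and $Y$. Write $T=X_U$. The tuning becomes $\lambda_j=h^{2j-1}$, with $\gamma_1=0$ and $\gamma_j=\lambda_j/(2h)$ for $j\ge2$, where subscripts now denote rounds. By Benchmark (1), $T=E+BX$ with $\|E\|^2+\|B\|_F^2\le1$. Put
$$H_j=(X^TX+\lambda_jI)^{-1},\qquad K_j=TH_jT^T,\qquad G_j=\gamma_jK_j(I+\gamma_jK_j)^{-1}.$$
Let $Z$ stack $\sqrt{\lambda_j}I$ on top of $X$. Then $T=[E/\sqrt{\lambda_j},\,B]Z$ and $ZH_jZ^T$ is a projection, so
$$K_j\preceq EE^T/\lambda_j+BB^T. \tag{9}$$

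*Bias.* The fits are linear in $Y$, so their means $\bar b_j$ are the fits for $Y=X\beta$. By Inequality (9),
$$\mathcal L(\bar b_1)=\|\lambda_1TH_1\beta\|^2\le\lambda_1\|K_1\|\le h .$$
For $j\ge2$, expand the quadratic objective about its minimizer $\bar b_j$ and evaluate it at $\beta$. Dropping nonnegative terms gives
$$\lambda_j\|\beta\|^2+\gamma_j\mathcal L(\bar b_{j-1})\ge\lambda_j\left(\|\bar b_j\|^2+\|\beta-\bar b_j\|^2\right)+\gamma_j\mathcal L(\bar b_j).$$
The parenthesis is at least $\|\beta\|^2/2$. So each round adds at most $\lambda_j/(2\gamma_j)=h$, and $\mathcal L(\bar b_k)\le kh$.

*Variance.* The normal equations give $T\widehat\beta_j=N_jY$, where
$$N_j=(I-G_j)TH_jX^T+G_jN_{j-1}.$$
The variance is $\|N_k\|_F^2$. Let $G_j^+$ be the positive part of $G_j-I/(2h)$, and put $G_j^-=G_j-G_j^+$. Then $N_j=N_j'+N_j''+N_j'''$, where all three sequences start at zero and
$$\begin{aligned}N_j'&=(I-G_j)EH_jX^T+G_j^-N_{j-1}',\\ N_j''&=G_j^+N_{j-1}'+G_jN_{j-1}'',\\ N_j'''&=(I-G_j)BXH_jX^T+G_jN_{j-1}'''.\end{aligned}$$

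For the first sequence, $\|H_jX^T\|\le1/(2\sqrt{\lambda_j})$ and $\|G_j^-\|\le1/(2h)$. Induction gives $\|N_j'\|\le\lambda_j^{-1/2}$, so $\|N_k'\|_F^2\le m/\lambda_k\le h$.

For the second, let $\mu_i$ be the eigenvalues of $BB^T$, so that $\sum_i\mu_i\le1$. Inequality (9) and subadditivity of $x/(1+x)$ bound the ordered eigenvalues of $G_j^+$ by $\gamma_j\mu_i/(1+\gamma_j\mu_i)$. Since $\lambda_{j-1}=2\gamma_j/h$,
$$\|N_k''\|_F^2\le(k-1)\sum_{j=2}^k\frac{\|G_j^+\|_F^2}{\lambda_{j-1}}\le\frac{(k-1)h}2\sum_i\mu_i\sum_{j=2}^k\frac{\gamma_j\mu_i}{(1+\gamma_j\mu_i)^2}\le\frac{(k-1)h}2 .$$
In the last step, $e^t/(1+e^t)^2$ is unimodal with maximum $1/4$ and integral one. Its sum over a grid of spacing at least $\log4$ is thus at most $1/4+1/\log4<1$.

For the third, the block matrix $[I-G_j,\ G_j]$ is a contraction. So $\|N_j'''\|_F^2\le1+\|N_{j-1}'''\|_F^2$, and $\|N_k'''\|_F^2\le k$.

Altogether, $\|N_k\|_F\le\sqrt h+\sqrt{(k-1)h/2}+\sqrt k\le2\sqrt{kh}$. Adding the squared bias gives $5kh$. ■

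**Proof of Theorem 9** For part (a), if $m^{1/(2k)}\ge2$, Proposition 7 gives risk at most $10\psi_k(m)$. Otherwise use its schedule in only the last $\lceil\log_4m\rceil\le k$ rounds. The risk is then at most $10\lceil\log_4m\rceil\le15\psi_k(m)$. Part (b) takes four steps.

*Step 1: The design.* Put
$$g=1+\frac k8\left(m^{1/(2k)}-1\right),\qquad \sigma^2=\frac1{4g},\qquad d=18m^2,\qquad M=\sigma\sqrt{2d}.$$
Bernoulli's inequality gives $g\le\sqrt m$, so $M\ge\sqrt m+2$.

Use $m-1$ single coordinates, with basis vectors $e_1,\dots,e_{m-1}$, and a block of $2d$ further coordinates. Let $w$ equal $(2d)^{-1/2}$ on the block and zero elsewhere. Let $w'$ be $w$ with its sign reversed on half the block. Choose $X_L$ with
$$X_L^TX_L=ww^T+(2d-1)w'w'^T+\sum_ie_ie_i^T,$$
which has unit diagonal. Let $X_U$ have rows $\sqrt g\,w^T$, $\sqrt{2g}\,e_1^T$ and $e_2^T,\dots,e_{m-1}^T$. Predicting the first two rows by least squares and the others by zero gives $R_{\rm LIN}\le1+3g\sigma^2<2$. Dividing $X_U$ by $\sqrt2$ normalizes the problem, halves the loss, and leaves the family of estimators unchanged. It therefore suffices to work with this $X_U$.

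Take $\beta=(w+e_1)/2$. Let $y_0,y',y_i$ be the inner products of $X_L^TY_L$ with $w,w',e_i$. They are independent, and
$$\mathcal E=\{y_0\le\tfrac12\le y_1,\ |y'|\le M/2\}$$
has probability at least $1/11$. Work on $\mathcal E$, with arbitrary parameter values.

*Step 2: Scalar recursions.* Let $P_j(q)=\gamma_{1j}q/(1+q/\gamma_{2j})$ and $\epsilon_j=(\lambda_{1j}/\sigma-1)_+$, and put
$$B_j(q)=\frac{c_j}{1+\lambda_{2j}+P_j(q)},\qquad A_j(q)=P_j(q)B_j(q).$$
Consider a single coordinate $i$ with $|y_i|\ge\sigma$, and let $q\in\{1,2g\}$ be its eigenvalue in $Q$. Coordinate 1 qualifies on $\mathcal E$. By soft thresholding, $x_j=2e_i^T\widehat\beta_j/y_i$ is nonnegative and
$$x_j\ge A_j(q)x_{j-1}+B_j(q)(1-\epsilon_j). \tag{10}$$

On the block, fix $s=w^Tb$ and $s'=w'^Tb$. Both penalties are minimized by $sw+s'w'$, whose $\ell_1$ norm is $\sqrt{2d}\max(|s|,|s'|)$. With $\Lambda=\lambda_{1j}\sqrt{2d}/2$, the optimality conditions are
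$$\begin{aligned}\{1+\lambda_{2j}+P_j(g)\}s&=y_0+P_j(g)\,w^T\widehat\beta_{j-1}-\Lambda\zeta,\\ (2d-1+\lambda_{2j})s'&=y'-\Lambda\zeta',\end{aligned}$$
where $(\zeta,\zeta')$ is a subgradient of the maximum norm at $(s,s')$. If $s>0$, then $\zeta=1-|\zeta'|\ge0$. A nonzero $\zeta'$ then has the sign of $s'$, so $\Lambda|\zeta'|\le|y'|$. Hence $\Lambda\zeta\ge(\Lambda-M/2)_+=M\epsilon_j/2$. For $u_j=2w^T\widehat\beta_j$, this gives
$$u_j>0\ \Longrightarrow\ u_j\le A_j(g)u_{j-1}+B_j(g)(1-M\epsilon_j). \tag{11}$$

*Step 3: Compare the weights.* Put $\Omega_j(q)=B_j(q)\prod_{l=j+1}^kA_l(q)$. The function $B_j(q)$ is nonincreasing, and $qB_j(q)$ is nondecreasing. Each $A_l(q)$ is a nonnegative multiple of $q/(q+\eta_l)$ for some $\eta_l>0$. With $\delta_l=\eta_l/(g+\eta_l)$,
$$A_l(g)=\{1+(g-1)\delta_l\}A_l(1)=(1-\delta_l/2)A_l(2g).$$
Let $\pi_j=\prod_{l>j}(1-\delta_l/2)$. These facts give
$$\Omega_j(1)\le g\,\Omega_j(g),\qquad \tfrac12\Omega_j(g)\le\pi_j\Omega_j(2g)\le\Omega_j(g).$$
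If $\pi_j>1/32$, then $\sum_{l>j}\delta_l<7$. The arithmetic-geometric mean inequality then gives
$$g\prod_{l>j}\{1+(g-1)\delta_l\}\le\{1+8(g-1)/k\}^k=\sqrt m,$$
so $\Omega_j(g)\le(\sqrt m/g)\,\Omega_j(1)$. Put $\omega_j=\min(\pi_j,1/32)$ and $V_j=(\sqrt m/g)\,\Omega_j(1)+2\omega_j\Omega_j(2g)$. Whether or not $\pi_j>1/32$,
$$\Omega_j(g)\le V_j\le M\,\Omega_j(g). \tag{12}$$

*Step 4: Bound the loss.* Write $x^{(q)}$ for the final value $x_k$ of a qualifying coordinate with eigenvalue $q$. Unrolling Inequality (10) gives
$$\sum_{j\ge r}\Omega_j(q)(1-\epsilon_j)\le x^{(q)}\quad\text{for every }r .$$
The $\omega_j$ are nondecreasing and at most $1/32$. Summation by parts therefore gives $\sum_{j\ge r}\omega_j\Omega_j(2g)(1-\epsilon_j)\le x^{(2g)}/32$.

If $u_k>0$, let $r-1$ be the last index with $u_{r-1}\le0$. Inequalities (11) and (12) yield
$$u_k\le\sum_{j\ge r}\Omega_j(g)(1-M\epsilon_j)\le\sum_{j\ge r}V_j(1-\epsilon_j)\le\frac{\sqrt m}g\,x^{(1)}+\frac{x^{(2g)}}{16}.$$

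If $u_k\le1/2$, the first unlabeled case contributes at least $g/16$ to the loss. If $x^{(2g)}\ge4$, the second contributes at least $g/2$. Otherwise every $i\ge2$ with $|y_i|\ge\sigma$ has $x^{(1)}\ge g/(4\sqrt m)$ and contributes at least $g/(256m)$.

Let $N$ count those indices. In all three cases, $\mathcal L(\widehat\beta_k)\ge gN/(256m)$ on $\mathcal E$, whatever the parameters. The count $N$ is independent of $\mathcal E$, and $\mathbb EN\ge0.31(m-2)\ge m/10$. Since $g\ge\psi_k(m)/8$, part (b) follows. ■
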